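# Convergence Speed of Consensus with Interference: A Short Proof, and a Correction for Very Long Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the scaling laws of Vanka, Haenggi and Gupta for average consensus in an interference-limited network. The network has $n$ uniformly placed nodes on the $d$-dimensional torus and range $r=\omega((\log n/n)^{1/d})$. The path-loss exponent exceeds $d$, and the decoding threshold is fixed. Mixing to accuracy $n^{-\delta}$ then takes $\Theta(nr^{d-2}\log n)$ time slots on the disk graph. With their long links of length $\Theta(r^\gamma)$, it takes $\Theta(nr^{(d-2)\gamma}\log n)$ slots if $1/2\le\gamma<1$. Both spectral gaps follow from one variance identity and Parseval's formula, with no routing of paths and no analysis of cuts. The long-range law was stated for all $0<\gamma<1$. We show that it is false for every $\gamma<1/2$ when $r\to0$, and we determine the correct order in that range. We also show that a bounded number of additional link lengths restores the law for any fixed $\gamma\in(0,1)$.

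## I. Introduction

### A. Motivation

In the average consensus algorithm, every node repeatedly replaces its value by a weighted mean of its own value and those of its neighbors. Longer links reduce the number of iterations needed. On a wireless channel they also make each iteration slower, because fewer nodes can transmit at once.

Vanka, Haenggi and Gupta [1] quantified this trade-off through the *slot mixing time*: the number of iterations multiplied by the length of the shortest schedule that carries out one iteration. Their main result has two parts. For the disk graph of range $r$, the slot mixing time is $\Theta(nr^{d-2}\log n)$. If each node is also joined to $2d$ clusters at distance $\Theta(r^\gamma)$, where $0<\gamma<1$, they state that the spectral gap is $\Theta(r^{2\gamma})$ and the slot mixing time is $\Theta(nr^{(d-2)\gamma}\log n)$ [1, Thm. 21 and Prop. 25].

The main difficulty is the spectral gap. For the disk graph, [1] quotes it from Boyd, Ghosh, Prabhakar and Shah [2]. For the long-range graph, [1] combines Cheeger's inequality, a bound from [2] on the fastest mixing chain, and a claim about the minimizing cut modeled on Avin and Ercal [3].

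The established lower bounds on the gap of the disk graph route paths between all pairs of nodes and bound their congestion [2], [4], or they estimate the flow across every cut [3], [5]. The results of [4] and [5] also reach more general domains and sparser graphs, respectively. Rai [6] compares the limiting spectral measure with that of a grid.

### B. Main Contributions

We divide the torus into cells so small that adjacent cells, and cells one long link apart, are completely joined. For two completely joined cells, the mean squared difference across their edges *equals* the sum of the two variances and the squared difference of the two means. This identity turns the spectral gap into a Fourier computation on a cyclic group, and it treats both networks and all dimensions at once.

In the regime described in the abstract, and made precise in Section III, we obtain the following.

- For the disk graph, we prove the law of [1] (Theorem 10).
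- For the long-range graph with $1/2\le\gamma<1$, we prove the law of [1] (Theorem 11).
- For $\gamma<1/2$ and $r\to0$, the long-range statement of [1] is false. The gap is $\mathcal O(r)$, which is $o(r^{2\gamma})$. Theorem 11 gives its exact order. We know of no earlier report of this failure.
- With $J$ geometrically spaced lengths of long links in place of one, and $r\to0$, the law holds exactly when $\gamma\ge1/(J+1)$ (Proposition 12).

Thus we prove the main result of [1] wherever it is true and disprove the rest. The only outside tools are Chernoff's bound, Parseval's formula and two textbook facts about reversible chains.

The ingredients have precedents. Splitting a variance into parts within and between blocks underlies the decomposition method [7], and comparing Dirichlet forms is the method of [8]. A block quotient is also used for band random graphs in [9]. Abelian Cayley graphs of bounded degree are known to have small gaps [10], [11], and this is the phenomenon behind our counterexample. Our scheduling bounds adapt Halldórsson's coloring and packing argument for links of nearly equal length [12, Sec. 3]. Geometrically spaced offsets are classical in multi-loop networks [13].

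Section II fixes notation, and Section III describes the model. Section IV determines the spectral gap and the schedule length. Section V derives the scaling laws, and Section VI concludes.

## II. Definitions and Notation

*1) Random walks.* Let $G$ be a connected simple graph with vertices $1,\dots,n$, where $n\ge4$, and edge set $E$.

**Definition 1** (Lazy walk). Choose weights with $\deg(i)\le w_i\le\max_j\deg(j)$. Put $W_{ij}=1/(2w_i)$ for $\{i,j\}\in E$ and $W_{ii}=1-\deg(i)/(2w_i)$, and set all other entries to zero.

This chain is reversible with stationary distribution $\nu_i\propto w_i$. Its eigenvalues satisfy $1=\mu_1>\mu_2\ge\dots\ge\mu_n\ge0$, and $1-\mu_2$ is its *spectral gap*. The *mixing time* $T_{\rm mix}(\epsilon)$ is the least $t$ for which every row of $W^t$ is within total variation distance $\epsilon$ of $\nu$.

For $f\in\mathbb C^n$, write

$$D(f)=\sum_{\{i,j\}\in E}|f_i-f_j|^2,\qquad U(f)=\min_{c\in\mathbb C}\sum_i|f_i-c|^2 .$$

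**Fact 2** (Rayleigh's principle [14, Ch. 13]). With the minimum taken over nonconstant $f$,

$$1-\mu_2=\min_f\frac{D(f)}{2\min_c\sum_iw_i|f_i-c|^2}.$$

**Fact 3** ([14, Thms. 12.4 and 12.5]). For $0<\epsilon<1/2$,

$$\frac{\mu_2}{1-\mu_2}\log\frac1{2\epsilon}\le T_{\rm mix}(\epsilon)\le\left\lceil\frac1{1-\mu_2}\log\frac1{\epsilon\min_i\nu_i}\right\rceil .$$

Since $n/2\le\operatorname{tr}W\le1+(n-1)\mu_2$, we have $\mu_2\ge1/3$. So if all degrees have the same order and $\epsilon\le n^{-\delta}$ for a fixed $\delta>0$, then

$$T_{\rm mix}(\epsilon)=\Theta\!\left(\frac{\log(1/\epsilon)}{1-\mu_2}\right).\tag{1}$$

*2) Other notation.* The distance from a real number $x$ to the nearest integer is $\langle x\rangle$. The function $\chi(x)=\exp(2\pi\sqrt{-1}\,x)$ satisfies

$$4\langle x\rangle\le|\chi(x)-1|\le2\pi\langle x\rangle .\tag{2}$$

Limits are taken as $n\to\infty$, and "a.a.s." means with probability tending to one. Implied constants depend only on the fixed parameters of the model.

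## III. Problem Formulation

### A. The Consensus Iteration

The nodes run $\mathbf z(t+1)=W\mathbf z(t)$. The choice $w_i=\deg(i)$ is the natural random walk studied in [1]. Its limit is the degree-weighted average of the initial values. The choice $w_i=\max_j\deg(j)$ makes $W$ symmetric, and its limit is the exact average. All our results hold for both choices.

### B. Network Models

The nodes $x_1,\dots,x_n$ are independent and uniform on the unit torus $\mathbb R^d/\mathbb Z^d$, with Euclidean torus distance $\|\cdot\|$. Throughout, $nr^d/\log n\to\infty$. We also take $r\le\sqrt d$, a bound that exceeds the diameter of the torus.

*1) Short-range network.* The disk graph $G^{\rm sh}$ joins all pairs of nodes at distance at most $r$. For this graph we set $\gamma=1$.

*2) Long-range network.* Fix $0<\gamma<1$ and let $s=\Theta(r^\gamma)$. Tile the torus by cubes of side $\eta r$, where $\eta=\Theta(1)$ and $1/(\eta r)$ is an integer. Let $K$ be the largest integer with $(K+1)\eta r<s/2$. The *partners* of a tile are the $2d$ tiles at offset $\pm K$ along a coordinate axis. The graph $G^{\rm l}$ of [1] consists of $G^{\rm sh}$ and all edges between nodes in partner tiles.

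We assume $K\ge1$ and $s\le1$, so that the construction makes sense. Both hold for large $n$ when $r\to0$. It follows that $K\eta r=\Theta(r^\gamma)$.

For a fixed $J\ge1$, we also consider the graph $G^{(J)}$ whose partners are at the offsets $\pm\lfloor K^{t/J}\rfloor$, $t=1,\dots,J$. Thus $G^{(1)}=G^{\rm l}$.

### C. Communication Model

We use the physical model of [15] without noise, as in [1]. The path-loss exponent is $\alpha>d$. The threshold $\beta$ is bounded below by a positive constant. If $\mathcal T$ is the set of senders in a slot, then node $j\notin\mathcal T$ decodes $i\in\mathcal T$ exactly when

$$\|x_i-x_j\|^{-\alpha}\ge\beta\sum_{h\in\mathcal T\setminus\{i\}}\|x_h-x_j\|^{-\alpha}.\tag{3}$$

**Definition 4** (Slot mixing time [1]). Let $T^*$ be the least number of slots in which every node can be decoded by each of its neighbors. Then $T_{\rm slots}=T^*\cdot T_{\rm mix}(n^{-\delta})$, where $\delta>0$ is fixed.

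### D. A Common Description of the Networks

Divide the torus into $m^d$ cubic *cells* of side $1/m$, indexed by $a\in\mathbb Z_m^d$. Let $V_a$ be the set of nodes in cell $a$, and let $N=n/m^d$. We choose $m$ and a set $\mathcal K$ of *shifts* as follows.

- For $G^{\rm sh}$, take $m=\lceil4\sqrt d/r\rceil$ and $\mathcal K=\{1\}$.
- For $G^{\rm l}$, take $p=\lceil4\sqrt d\,\eta\rceil$ and $m=p/(\eta r)$, so that each tile consists of $p^d$ cells. Take $\mathcal K=\{1,pK\}$.
- For $G^{(J)}$, take the same $m$ and $\mathcal K=\{1\}\cup\{p\lfloor K^{t/J}\rfloor:1\le t\le J\}$.

Write $k=\max\mathcal K$. In every case,

$$4\sqrt d/r\le m=\Theta(1/r),\qquad k/m=\Theta(r^\gamma),\qquad k+1\le m/2 .\tag{4}$$

Let $S=\{\kappa e_l:\kappa\in\mathcal K,\ 1\le l\le d\}$, where $e_1,\dots,e_d$ are the coordinate vectors.

**Lemma 5.** There is a constant $B$ such that, a.a.s., each of these graphs has the following properties.

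(a) $N/2\le|V_a|\le2N$ for all $a$.

(b) For $g\in S$, every node of $V_a$ is adjacent to every node of $V_{a+g}$.

(c) Every edge joins some $V_a$ to some $V_{a+g+u}$, with $g\in S$ and $\|u\|_\infty\le B$.

(d) The graph is connected, and all degrees are $\Theta(N)$. All edges have length $\mathcal O(r^\gamma)$. Every node has a neighbor at distance at least $k/(2m)$.

*Proof.* Each $|V_a|$ is binomial with mean $N=\omega(\log n)$. By Chernoff's bound, (a) fails with probability at most $2m^de^{-N/12}=o(1)$.

Points in cells $a$ and $a+e_l$ are within distance $2\sqrt d/m\le r$. Every other shift in $S$ moves a cell into a partner of its tile. This proves (b).

A short edge changes each cell coordinate by at most $rm+1=\mathcal O(1)$, so (c) holds for it with $g=e_1$. A long edge satisfies (c) with $\|u\|_\infty<p$.

Connectivity and the bounds on degrees and edge lengths follow from (a)–(c) and (4). Finally, a node of $V_a$ lies in the lower or upper half of its cell in the first coordinate. Choose a neighbor in $V_{a+ke_1}$ or $V_{a-ke_1}$, respectively. The first coordinates then differ by an amount between $(k-\frac12)/m$ and $(k+1)/m\le\frac12$, so the torus distance is at least $k/(2m)$. ∎

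From here on we assume (a)–(d). The rest of the argument is deterministic.

## IV. Spectral Gap and Schedule Length

### A. The Spectral Gap

The gap is governed by the number

$$\lambda=\min_{1\le q<m}\ \max_{\kappa\in\mathcal K}\ \langle\kappa q/m\rangle .\tag{5}$$

**Proposition 6.** $1-\mu_2=\Theta(\lambda^2)$.

*Proof.* All weights $w_i$ are $\Theta(N)$. By Fact 2, it suffices to show that $\min_fD(f)/U(f)=\Theta(N\lambda^2)$.

*Lower bound.* Let $F(a)$ and $\sigma_a^2$ be the mean and variance of $f$ on $V_a$. Let $\bar F$ be the mean of $F$ over all cells. Expanding the square gives

$$\frac1{|V_a||V_b|}\sum_{i\in V_a,\ j\in V_b}|f_i-f_j|^2=\sigma_a^2+\sigma_b^2+|F(a)-F(b)|^2 .\tag{6}$$

Let $\hat F$ be the unitary Fourier transform of $F$ on $\mathbb Z_m^d$. Every frequency $\xi\ne0$ has a nonzero coordinate, so by (5) some $g\in S$ satisfies $\langle\xi\cdot g/m\rangle\ge\lambda$. Parseval's formula and (2) give

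$$\sum_a\sum_{g\in S}|F(a+g)-F(a)|^2=\sum_{\xi\ne0}|\hat F(\xi)|^2\sum_{g\in S}|\chi(\xi\cdot g/m)-1|^2\ge\lambda^2\sum_a|F(a)-\bar F|^2 .$$

Now sum (6) over all $a$ and all $b=a+g$ with $g\in S$. By (b), every pair $\{i,j\}$ that occurs is an edge, and it occurs at most twice. Using (a) and $\lambda\le1$, we get

$$\frac{8D(f)}{N^2}\ge\lambda^2\sum_a\left(\sigma_a^2+|F(a)-\bar F|^2\right)=\lambda^2\sum_a\frac1{|V_a|}\sum_{i\in V_a}|f_i-\bar F|^2\ge\frac{\lambda^2U(f)}{2N}.$$

*Upper bound.* Let $q$ attain the minimum in (5), and set $f_i=\chi(qa_1/m)$ for $i\in V_a$. Since $1\in\mathcal K$, we have $\langle q/m\rangle\le\lambda$. By (c) and (2), the change of $f$ along any edge is at most

$$2\pi\langle q(g_1+u_1)/m\rangle\le2\pi(1+B)\lambda .$$

There are $\mathcal O(nN)$ edges, so $D(f)=\mathcal O(nN\lambda^2)$. The numbers $\chi(qa_1/m)$ have modulus one and sum to zero over the cells. Hence (a) gives $U(f)\ge(N/2)m^d=n/2$. ∎

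Let $\rho$ be the largest ratio of consecutive elements of $\mathcal K$, with $\rho=1$ if $\mathcal K=\{1\}$.

**Lemma 7.**

$$\min\left\{\frac km,\frac1{2\rho}\right\}\le\lambda\le\min\left\{\frac km,\ m^{-1/|\mathcal K|}\right\}.$$

*Proof.* For the lower bound, we may assume $q\le m/2$, replacing $q$ by $m-q$ if necessary. Take the largest $\kappa\in\mathcal K$ with $\kappa q\le m/2$. Then $\langle\kappa q/m\rangle=\kappa q/m$. If $\kappa=k$, this is at least $k/m$. Otherwise the next shift is at most $\rho\kappa$, so $\kappa q/m>1/(2\rho)$.

The choice $q=1$ gives $\lambda\le k/m$. Next, consider the $m$ points $(\kappa q/m)_{\kappa\in\mathcal K}$, $q\in\mathbb Z_m$, in the unit torus of dimension $|\mathcal K|$. By (5), any two are at least $\lambda$ apart in the maximum norm. The open cubes of side $\lambda$ centered at these points are therefore disjoint, and so $m\lambda^{|\mathcal K|}\le1$. ∎

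### B. The Shortest Schedule

**Proposition 8.** $T^*=\Omega\left(n\min\{1,\,r^{\gamma d}\beta^{d/\alpha}\}\right)$.

*Proof.* Put $R=\beta^{1/\alpha}k/(2m)$. Cut the torus into $\lceil\sqrt d/R\rceil^d$ equal cubes, each of diameter at most $R$. One of them contains a set $Q$ of $\Omega(n\min\{1,R^d\})$ nodes.

Given a schedule, assign each node of $Q$ to a slot in which it is decoded by a neighbor at distance at least $k/(2m)$. Such a neighbor exists by (d).

Suppose that $M\ge1$ nodes are assigned to one slot, and consider one of their links, of length $y\ge k/(2m)$. The other $M-1$ senders are within distance $y+R\le(1+\beta^{1/\alpha})y$ of its receiver. So (3) forces

$$M-1\le\frac{(1+\beta^{1/\alpha})^\alpha}{\beta}=(1+\beta^{-1/\alpha})^\alpha=\mathcal O(1).$$

Hence $T^*=\Omega(|Q|)$, and (4) gives the claim. ∎

**Proposition 9.** $T^*=\mathcal O\left(n\min\{1,\,r^{\gamma d}\beta^{d/\alpha}\}\right)$.

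*Proof.* Let $L=\Theta(r^\gamma)$, with $L\ge1/m$, bound all edge lengths. Put

$$\zeta=\sum_{t\ge1}t^{-\alpha/d}<\infty,\qquad R=L\max\{2,\ 6(\zeta\beta)^{1/\alpha}\}=\Theta(r^\gamma\beta^{1/\alpha}).$$

Color the nodes greedily so that nodes within distance $R$ get different colors. A ball of radius $R$ meets at most $(4Rm)^d$ cells. By (a), we use at most $\min\{n,2n(4R)^d\}$ colors. Give each color one slot.

Fix a sender $i$. The other senders in its slot are at distances $R<y_1\le y_2\le\cdots$ from it. Lift each of them to $\mathbb R^d$, as close as possible to a fixed lift of $x_i$. The balls of radius $R/2$ around the first $t$ lifts are disjoint, and they lie in a ball of radius $3y_t/2$. Comparing volumes gives $y_t\ge Rt^{1/d}/3$.

A neighbor of $i$ is thus at distance at least $y_t-L\ge y_t/2\ge Rt^{1/d}/6$ from the $t$-th interferer. Its total interference is at most $(6/R)^\alpha\zeta\le L^{-\alpha}/\beta$, and its signal is at least $L^{-\alpha}$. It is not a sender itself, because $L<R$. Hence it decodes $i$. ∎

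## V. Rate of Convergence

For fixed $\beta$, Propositions 8 and 9 give $T^*=\Theta(nr^{\gamma d})$. Combining this with (1) and Proposition 6, we have a.a.s., for each of the networks,

$$T_{\rm slots}=\Theta\left(nr^{\gamma d}\lambda^{-2}\log n\right).\tag{7}$$

It remains to evaluate $\lambda$.

### A. Networks with Short-Range Communication

**Theorem 10.** In the model of Section III with fixed $\beta$, the graph $G^{\rm sh}$ satisfies, a.a.s.,

$$1-\mu_2=\Theta(r^2),\qquad T_{\rm slots}=\Theta(nr^{d-2}\log n).$$

*Proof.* Here $\mathcal K=\{1\}$, so $\lambda=1/m=\Theta(r)$. Apply Proposition 6 and (7). ∎

### B. Networks with Selective Long-Range Communication

**Theorem 11.** In the model of Section III with fixed $\beta$ and $0<\gamma<1$, the graph $G^{\rm l}$ a.a.s. satisfies $1-\mu_2=\Theta(\lambda^2)$ and (7), where

$$\lambda=\min_{1\le q<m}\max\{\langle q/m\rangle,\langle kq/m\rangle\}.$$

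In particular, the following hold a.a.s.

1. If $\gamma\ge1/2$, then
$$1-\mu_2=\Theta(r^{2\gamma}),\qquad T_{\rm slots}=\Theta(nr^{(d-2)\gamma}\log n).$$
2. If $\gamma<1/2$, then $1-\mu_2$ is $\Omega(r^{2-2\gamma})$ and $\mathcal O(r)$, and
$$T_{\rm slots}=\Omega(nr^{d\gamma-1}\log n).$$
When $r\to0$, this exceeds $nr^{(d-2)\gamma}\log n$ by the unbounded factor $r^{2\gamma-1}$.

*Proof.* The first assertion is Proposition 6 together with (7). We have $\mathcal K=\{1,k\}$ and $\rho=k=\Theta(r^{\gamma-1})$. By Lemma 7,

$$\lambda=\Omega\left(\min\{r^\gamma,r^{1-\gamma}\}\right),\qquad\lambda=\mathcal O\left(\min\{r^\gamma,r^{1/2}\}\right).$$

For $\gamma\ge1/2$, both bounds have order $r^\gamma$. For $\gamma<1/2$, they have orders $r^{1-\gamma}$ and $r^{1/2}$. ∎

The failure for $\gamma<1/2$ is easiest to see when $k$ divides $m$. The wave with $q=m/k$ has period $k$ cells, so a long link carries a node to almost the same phase. This wave changes by only $\mathcal O(1/k)=\mathcal O(r^{1-\gamma})$ along any edge. Lemma 7 shows that no choice of $k$ avoids a wave whose change along every edge is $\mathcal O(\sqrt r)$.

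The step of [1] that fails is the assertion, in the proof of Proposition 18 there, that half of the torus minimizes the conductance. That cut has ratio $\Theta(r^\gamma)$. By Cheeger's inequality $h^2/2\le1-\mu_2$, the true conductance $h$ is $\mathcal O(\sqrt r)$.

### C. Restoring the Law with More Link Lengths

**Proposition 12.** Fix $J\ge1$, $\beta$ and $0<\gamma<1$. If $\gamma\ge1/(J+1)$, then $G^{(J)}$ satisfies, a.a.s.,

$$1-\mu_2=\Theta(r^{2\gamma}),\qquad T_{\rm slots}=\Theta(nr^{(d-2)\gamma}\log n).$$

If $\gamma<1/(J+1)$ and $r\to0$, both estimates fail.

*Proof.* We have $|\mathcal K|\le J+1$ and $\rho=\mathcal O(K^{1/J})=\mathcal O(r^{-(1-\gamma)/J})$. If $\gamma\ge1/(J+1)$, then $(1-\gamma)/J\le\gamma$, and Lemma 7 gives $\lambda=\Theta(r^\gamma)$. Otherwise it gives $\lambda=\mathcal O(r^{1/(J+1)})=o(r^\gamma)$. Apply Proposition 6 and (7). ∎

### D. Effect of Range, Accuracy and Transmission Rate

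Let $r\to0$. In two dimensions, the long links of $G^{\rm l}$ leave the order $n\log n$ unchanged if $\gamma\ge1/2$, and they increase it if $\gamma<1/2$. In one dimension, the best exponent is $\gamma=1/2$, which gives $\Theta(nr^{-1/2}\log n)$ slots.

By (1), all the results hold for any accuracy $\epsilon\le n^{-\delta}$, with $\log n$ replaced by $\log(1/\epsilon)$. This includes the exponentially small errors considered in [1].

Propositions 8 and 9 also allow $\beta$ to grow with $n$. In the model of [1], a slot lasts $\Theta(1/\log(1+\beta))$ channel uses. Since $\lambda=\mathcal O(r^\gamma)$ for every $\gamma$, the time to converge is a.a.s.

$$\Omega\!\left(nr^{(d-2)\gamma}\,\frac{\beta^{d/\alpha}}{\log(1+\beta)}\,\log n\right),$$

provided that $r^\gamma\beta^{1/\alpha}=\mathcal O(1)$. This is the rate-dependent bound of [1]. The proviso reflects the fact that $n$ slots always suffice for one iteration.

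## VI. Conclusions

Once every cell holds about its expected number of nodes, the identity (6) and a single test function determine the spectral gap up to constants. Two packing arguments do the same for the schedule length. This proves the scaling law of [1] for disk graphs and for long links with $\gamma\ge1/2$. For $\gamma<1/2$ and $r\to0$, a single length of long link leaves a slowly decaying wave, and the law fails. Using $\lceil1/\gamma\rceil-1$ geometrically spaced lengths restores it.
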